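# The Price of Pure Adaptive Records

Claude

*Autonomous unpublished manuscript*

## A Square Root Law for Somewhat Adaptive Search on Unimodal Functions

**Abstract.** Somewhat Adaptive Search requires record values with exactly the law of Pure Adaptive Search, and at most $\beta$ expected evaluations between records. We prove that $\beta$ cannot be polynomial in the dimension $n$, even for Lipschitz functions with convex level sets in which no plateau above the minimum fills more than half of its level set. For a cone with $n$ terraces, whose level sets are concentric balls of successively halved volume, we determine the price up to polynomial factors. Among algorithms with the required record law on all unimodal functions, the least $\beta$ on this cone is $\exp\big(\pi\sqrt{n\ln 2/8}+O(\ln n)\big)$. We also prove an exponential lower bound on the simplicial witch's hat for every algorithm with the required law on all simplicially Lipschitz functions. Simplicial Pure Localisation Search is one such algorithm.

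**Key words:** Global optimisation, random search, records, localisation, lower bounds.

## 1. Introduction

Pure Adaptive Search (PAS) draws each point uniformly from the region which improves on the best known value. On Lipschitz problems its expected number of iterations is at most linear in the dimension [16]. Baritompa, Zhang, Mladineo, Wood and Zabinsky [2] proposed a relaxation, Somewhat Adaptive Search (SAS), which keeps the record law of PAS but allows a mean of $\beta$ evaluations per record. They realised it by Pure Localisation Search (PLS) on functions of one variable shaped like a "witch's hat". They left open whether a simplicial version achieves polynomial $\beta$ in higher dimensions.

Bulger and Wood [4] went on to analyse idealised searches which hesitate between improvements. Spherical PLS reappeared as the LIPO algorithm of Malherbe and Vayatis [9], and Serré *et al.* [12] observed that it approaches Pure Random Search as the dimension grows. Worst-case Lipschitz optimisation is exponentially hard because a narrow well can be hidden in the domain [10]. For algorithms which must certify their accuracy, related arguments give lower bounds on individual functions [1].

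Matters look more hopeful when the level sets are convex and no plateau conceals the region below it. Convex bodies can be sampled almost uniformly in polynomial time, even with pointwise control of the density [8], and Markov chains have been used to approximate PAS [11]. For convex objectives the evaluation complexity of optimisation is polynomial; see [7, 15] for recent lower bounds. Does SAS have polynomial $\beta$ on such benign unimodal problems?

It does not. A Markov chain sampler evaluates many points inside the improving region, and so creates records of its own. An SAS algorithm must enter that region uniformly at the first attempt. We show that this requirement alone costs $\exp(c\sqrt n)$ evaluations on a terraced cone, even when the algorithm is designed with that cone in mind (Theorem 3.1). The same bound holds within a class of Lipschitz functions (Theorem 3.2). A new algorithm shows that the constant $c$ for the terraced cone is sharp (Theorem 4.1 and Corollary 4.1). We know of no earlier superpolynomial lower bound for SAS on such a class. The nearest analogue we know is the gap between exactly and approximately min-wise independent permutations [3], which concerns the size of a sample space.

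Section 2 gives a general way of bounding $\beta$ from below. Section 3 applies it to the terraced cone, and Section 4 supplies the matching algorithm. Section 5 answers the simplicial question of [2] in the negative.

## 2. Faithful Algorithms

We minimise over a convex body $S$ of dimension $n\ge2$, with volume $\lambda$ normalised so that $\lambda(S)=1$. An *objective* is a lower semicontinuous function $f:S\to\mathbf R$ for which every non-empty set $\{f<y\}$ has positive volume. An *algorithm* chooses each point $X_i\in S$ as a measurable function of a random seed and the earlier points and values.

As in [2], epoch $i$ is a *record* if $i=1$, if $f(X_i)$ is below all earlier values, or if $f(X_i)=\min f$. We write $R(k)$ for the epoch of the $k$th record, and $I_k=R(k)-R(k-1)$. The values of PAS are $W_1,W_2,\ldots$. Its first point is uniform on $S$. Its $(k+1)$th point is uniform on $\{f<W_k\}$, or repeats the $k$th if that set is empty.

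DEFINITION 2.1. An algorithm is *faithful* on $f$ if its sequence of record values has the law of $W_1,W_2,\ldots$. For $f$ in a class $\mathcal C$ of objectives, put

$$\beta(f;\mathcal C)=\inf\ \sup_{k\ge2}E_f[I_k],$$

where the infimum is over all algorithms faithful on every member of $\mathcal C$.

An algorithm is SAS on $\mathcal C$ with bound $\beta$ when, on each member of $\mathcal C$, it is faithful and has $E[I_k]\le\beta$ for all $k$. Any such bound is therefore at least $\beta(f;\mathcal C)$, which asks for speed on $f$ alone.

The next result adapts the usual comparison of two indistinguishable objectives [1, 10] to the record law.

THEOREM 2.1. *Fix $f\in\mathcal C$, $y\ge\min f$ and a positive integer $K$. Let $g$ be a random member of $\mathcal C$, and put*

$$G=\{g\le y\},\qquad \Delta=\{x\in S\setminus G: g(x)\ne f(x)\}.$$

*Let $A\subseteq G$ have the form $\{g\le y'\}$ or $\{g<y'\}$. Suppose that always $\lambda(G)\ge2^{1-K}$ and $\lambda(A)\ge a\lambda(G)$, and that $P[x\in A\cup\Delta]\le p$ for each $x\in S$. Then*

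$$\beta(f;\mathcal C)\ \ge\ \frac{a}{2Kp}.$$

*Proof.* First fix $g$ and run PAS on it. Of two independent uniform points in a set, the second has the strictly smaller value with probability at most $1/2$. Hence $E[\lambda\{g<W_K\}]\le2^{-K}$. If $W_K>y$ then $\{g<W_K\}\supseteq G$, so Markov's inequality gives $P[W_K>y]\le1/2$.

Until it enters $G$, PAS samples uniformly from supersets of $G$. Given the epoch of entry, the point of entry is thus uniform on $G$. So with probability at least $a/2$, PAS enters $G$ within $K$ steps and does so at a point of $A$. This event depends only on the values. Consequently, with probability at least $a/2$, the first evaluation of a faithful algorithm in $G$ lies in $A$ and is one of its first $K$ records.

Run that algorithm on $f$ and on $g$ with the same seed. Let $\tau$ be the first epoch at which the run on $g$ visits $G\cup\Delta$. The runs have the same points up to and including $\tau$, and the same values before $\tau$. These values exceed $y$, and hence both minima, so the records before $\tau$ also agree. On the event above, the run on $f$ therefore has $X_\tau\in A\cup\Delta$ and $\tau\le R(K)$. Thus

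$$E_f\big[\#\{i\le R(K):X_i\in A\cup\Delta\}\big]\ge a/2.$$

Averaging over $g$, chosen independently of the seed, gives $pE_f[R(K)]\ge a/2$. Finally, $E_f[R(K)]\le K\sup_kE_f[I_k]$. □

## 3. The Terraced Hat

In this section and the next, $S$ is the closed unit ball of $\mathbf R^n$. Fix an integer $m\ge2$, and for $0\le j\le m$ put $r_j=2^{-j/m}$ and $B_j=r_jS$. The *terraced hat* is

$$t(x)=\min\{r_j:x\in B_j\}.$$

PAS minimises it in at most $m+1$ iterations. Define

$$q=2^{-n/m},\qquad \theta=\arccos 2^{-1/m},\qquad \ell=\lfloor\pi/(2\theta)\rfloor .$$

Then $r_j=\cos^j\theta$ and $\lambda(B_j)=q^j$. Also $2\le\ell\le m$. The first inequality holds since $\theta\le\pi/4$. The second follows from $\cos^m(\pi/2m)\ge1/2$, which is an equality for $m=2$, while for $m\ge3$ the left side is at least $1-\pi^2/(8m)$.

We call an objective *unimodal* if all its level sets $\{g\le y\}$ are convex, and write $\mathcal U$ for the class of these. The subclass $\mathcal U_q$ consists of those satisfying

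$$\lambda\{g<y\}\ge q\,\lambda\{g\le y\}\qquad\text{for all }y>\min g. \tag{1}$$

It contains $t$. When $m=n$ we have $q=1/2$, so no plateau above the minimum occupies more than half of its level set.

THEOREM 3.1. *For all $n,m\ge2$,*

$$\beta(t;\mathcal U_q)\ \ge\ \frac{q^{-\ell}}{12n^2}.$$

The jumps of $t$ are not responsible. Let $\mathcal U_q(M)$ consist of the members of $\mathcal U_q$ with Lipschitz constant at most $M$. Keeping the top $\ell$ terraces and replacing the jumps by steep slopes gives

$$t_M(x)=\min_{0\le j\le\ell}\max\{r_j,\ r_\ell+M\operatorname{dist}(x,B_j)\}. \tag{2}$$

THEOREM 3.2. *For all $n,m\ge2$, and all $M$ sufficiently large in terms of $n$ and $m$, we have $t_M\in\mathcal U_q(M)$ and*

$$\beta(t_M;\mathcal U_q(M))\ \ge\ \frac{q^{-\ell}}{12n^2}.$$

Both proofs use a small convex body which reaches the rim of $S$, yet has a convex union with every $B_j$. Lowering the hat on this body preserves unimodality and leaves no trace outside it.

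Fix a unit vector $e$, and let $\varphi(x)$ be the angle between $x$ and $e$. For $0\le j\le\ell$ define the compact convex set

$$G_j=\{x:\langle x,u\rangle\le r_i\ \text{ whenever } 0\le i\le j,\ |u|=1,\ \varphi(u)\ge i\theta\}.$$

Thus $G_0=S$. Put $G=G_\ell$. Its outline starts at $e$ and touches $B_1,B_2,\ldots$ in turn, bending through the angle $\theta$ between successive edges.

FACT 1. *For $0\le j\le\ell$ we have $G_j=G\cup B_j$. Moreover $e\in G$, and $2^{-n}\le\lambda(G)\le2nq^\ell$.*

*Proof of Fact 1.* Clearly $G\cup B_j\subseteq G_j$. Suppose that $j<\ell$, $x\in G_j$ and $|x|>r_j$. Taking $u=x/|x|$ shows that $\psi=j\theta-\varphi(x)$ is positive. Taking the unit vector nearest to $x$ with $\varphi(u)=j\theta$ gives $|x|\cos\psi\le r_j$.

Any unit vector $u$ with $\varphi(u)\ge(j+1)\theta$ makes an angle of at least $\psi+\theta$ with $x$. Hence

$$\langle x,u\rangle\le|x|\cos(\psi+\theta)\le|x|\cos\psi\cos\theta\le r_{j+1}.$$

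So $x\in G_{j+1}$. Since $|x|>r_{j+1}$ the argument can be repeated, and $x\in G$.

For $i\le\ell$ we have $\cos i\theta\le\cos^i\theta=r_i$, so $e\in G$. The lower volume bound follows from $G\supseteq B_\ell$. Since $\ell\theta\le\pi/2$, every unit vector $u$ orthogonal to $e$ satisfies $\langle x,u\rangle\le r_\ell$ on $G$. Thus $G$ lies in a cylinder of length 2 and radius $r_\ell$. Comparing this cylinder with the double cone inscribed in $S$ gives $\lambda(G)\le nr_\ell^{\,n-1}\le2nq^\ell$. □

FACT 2. *Let $A$ be a convex body in the interior of $G$. There is a convex Lipschitz function $h:G\to[0,1]$ which vanishes precisely on $A$, equals 1 on $\partial G$, and takes no positive value on a set of positive volume.*

*Proof of Fact 2.* Let $h(x)$ be the least $s\in[0,1]$ with $x\in(1-s)A+sG$. This is convex and vanishes precisely on $A$. If $A+\delta S\subseteq G$, then for $s<s'\le1$ the level set at $s'$ contains the $\delta(s'-s)$-neighbourhood of the level set at $s$. So $h$ has Lipschitz constant at most $1/\delta$, and equals 1 on $\partial G$. For $s>0$, convexity places $\{h=s\}$ in the boundary of $\{h\le s\}$, a null set. □

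*Proof of Theorem 3.1.* Choose $0<c_1<c_2<1$ with $c_2^n-c_1^n>3/4$, and let

$$A=\{x:\varphi(x)\le\varepsilon,\ \langle x,e\rangle\ge c_1,\ |x|\le c_2\}.$$

Let $\sigma$ be the normalised surface measure of $\{u:|u|=1,\ \varphi(u)\le\varepsilon\}$. The segment from $c_1e$ to $c_2e$ is interior to $G$, because $G$ contains $e$ and $B_\ell$. We may therefore fix $\varepsilon>0$ so small that $A$ is a convex body interior to $G$, with $\lambda(A)\ge3\sigma/4$.

With $h$ as in Fact 2, set

$$g=r_\ell h\ \text{ on } G,\qquad g=t\ \text{ on } S\setminus G.$$

Each level set of $g$ is a level set of $h$ or one of the sets $G\cup B_j$. By Fact 1, $g$ is unimodal. Its only plateaus above the minimum have values $r_j$ with $j<\ell$, and

$$\lambda(G_j\setminus G_{j+1})\le\lambda(B_j\setminus B_{j+1})=(q^{-1}-1)\lambda(B_{j+1})\le(q^{-1}-1)\lambda(G_{j+1}). \tag{3}$$

Hence $g\in\mathcal U_q$. Also $G=\{g\le r_\ell\}$ and $A=\{g\le0\}$.

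Rotate the whole construction by a uniformly random rotation $Q$, and apply Theorem 2.1 with $f=t$ and $y=r_\ell$. The set $\Delta$ is empty, and $P[x\in QA]\le\sigma$ for every $x$. Leaving some room for the next proof, take

$$K=n+1,\qquad a=\frac{3\sigma}{4\lambda(G)},\qquad p=\frac{3\sigma}{2}. \tag{4}$$

Then

$$\beta(t;\mathcal U_q)\ge\frac1{4(n+1)\lambda(G)}\ge\frac{q^{-\ell}}{8n(n+1)}\ge\frac{q^{-\ell}}{12n^2}.\qquad\square$$

*Proof of Theorem 3.2.* Keep $A$, $\sigma$ and $h$. Put $g=r_\ell h$ on $G$ as before. Outside $G$, define $g$ by (2) with $G_j$ in place of $B_j$. Both formulas give $r_\ell$ on $\partial G$, so $g$ is $M$-Lipschitz for large $M$. Again $G=\{g\le r_\ell\}$ and $A=\{g\le0\}$.

For $1\le j\le\ell$ and $r_j\le y<r_{j-1}$, the level set of $g$ at $y$ consists of the points of $S$ within $(y-r_\ell)/M$ of $G_j$. It is therefore convex. The same holds for $t_M$, with $B_j$ in place of $G_j$. Plateaus above the minimum occur only at the values $r_j$ with $j<\ell$. Enlarging two concentric balls by the same distance, within $S$, does not decrease the ratio of the smaller volume to the larger. So (1) holds for $t_M$, and for $g$ by the argument of (3). Both functions lie in $\mathcal U_q(M)$.

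It remains to control $\Delta$. We have $g\le t_M\le1$. If $x\in\Delta$, then for some $j$,

$$\operatorname{dist}(x,G_j)<\min\{1/M,\operatorname{dist}(x,B_j)\}.$$

By Fact 1, $x$ is then within $1/M$ of $\partial G\setminus B_\ell$. We claim that this part of the boundary lies in the compact set

$$Z=\{z\in S\setminus\{0\}:|z|\cos(i\theta-\varphi(z))=r_i\text{ for some }0\le i\le\ell\}.$$

Indeed, at $z\in\partial G\setminus B_\ell$ there is an $i$ with

$$\max\{\langle z,u\rangle:|u|=1,\ \varphi(u)\ge i\theta\}=r_i.$$

If $\varphi(z)\le i\theta$, this is the equation defining $Z$. Otherwise $|z|=r_i$, so $i<\ell$. Some unit vector $u$ with $\varphi(u)\ge(i+1)\theta$ then makes an angle less than $\theta$ with $z$. This gives $\langle z,u\rangle>r_{i+1}$, a contradiction.

On each sphere about the origin, $Z$ involves only finitely many values of $\varphi$. Thus $P[x\in QZ]=0$ for every $x$. The sets

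$$\{x\in S:P[\operatorname{dist}(x,QZ)\le1/M]\ge\sigma/2\}$$

are compact, since the probability is upper semicontinuous in $x$. They decrease as $M$ grows and have empty intersection, so they are empty for large $M$. Then $P[x\in Q(A\cup\Delta)]\le3\sigma/2$ for all $x$, and Theorem 2.1 applies to $f=t_M$ with the parameters (4). □

## 4. Spot Check Localisation Search (SCLS)

We now construct an algorithm which is faithful on all of $\mathcal U$ and nearly attains the lower bound on $t$. Like PLS, it draws candidates uniformly from a superset of the improving region. It computes that superset only when a spot check shows that the objective differs from $t$.

Two ingredients are familiar. Excluding cones by comparing values is a standard device for convex problems [10]. Making a cheap sampler exact by a rarely used correction is standard in simulation [5, 6].

### Evaluations which cannot be records

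Let $g\in\mathcal U$ be the objective. A point *conforms* if $g=t$ there. Evaluated points $x_0,x_1,\ldots,x_s$, with $s\ge1$, *clear* a point $z\in S$ if

$$g(x_1),\ldots,g(x_s)<g(x_0)\quad\text{and}\quad x_0\in\operatorname{conv}\{z,x_1,\ldots,x_s\}.$$

Unimodality then forces $g(z)\ge g(x_0)$. So $g(z)$ exceeds the best known value, and an evaluation at $z$ is not a record.

FACT 3. *Let $1\le j\le m$, $|u|=1$ and $\rho>r_j$. Every neighbourhood of $r_ju$ contains $n+1$ points of $S$ which, if they conform, clear all $z\in S$ with $\langle z,u\rangle\ge\rho$.*

*Proof of Fact 3.* Let the unit vectors $v_1,\ldots,v_n$ be the vertices of a regular simplex in $u^\perp$ centred at the origin. For small $\varepsilon>0$ take

$$x_0=(r_j+\varepsilon^2)u,\qquad x_k=r_j(u\cos\varepsilon+v_k\sin\varepsilon)\quad(1\le k\le n).$$

Then $t(x_k)=r_j<t(x_0)$ for $k\ge1$. Within its hyperplane, the simplex with vertices $x_1,\ldots,x_n$ contains a ball about its centre with radius of order $\varepsilon$. The line from $z$ through $x_0$ meets that hyperplane beyond $x_0$, at distance $O(\varepsilon^2)$ from the centre, uniformly over the stated $z$. For small $\varepsilon$ it therefore meets the simplex. □

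An index $j$, with $1\le j\le m-1$, is *secured* when the origin is interior to each of two convex hulls:

- the hull of the evaluated conforming points in $B_{j+1}$;
- the hull of the evaluated conforming points with $r_{j+1}<|x|<r_j$.

FACT 4. *Let $j\ge\ell+2$ be secured, put $i=j-\ell-1$, and let $\rho>r_i$. For each unit vector $u$ one can list $(\ell+2)(n+1)$ points, each of which is cleared provided its predecessors in the list conform. If all conform, then every $z\in S$ with $\langle z,u\rangle\ge\rho$ is cleared.*

*Proof of Fact 4.* There is an evaluated conforming point $x$ with $r_{j+1}<|x|<r_j$ and $\langle x,u\rangle\ge0$. Put $u_0=x/|x|$ and $s=|x|/r_j<1$. For $z$ near $r_ju_0$ we can write $x=sz+(1-s)w$ with $w$ near the origin. Such a $w$ is a convex combination of evaluated points with values below $g(x)$. So a neighbourhood of $r_ju_0$ is cleared.

As $(\ell+1)\theta>\pi/2$, there are unit vectors $u_0,u_1,\ldots,u_{\ell+1}=u$ with consecutive angles less than $\theta$. For $0\le k\le\ell$,

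$$\langle r_{j-k-1}u_{k+1},u_k\rangle>r_{j-k}.$$

Fact 3, applied in a cleared neighbourhood of $r_{j-k}u_k$, therefore gives $n+1$ points which, if they conform, clear a neighbourhood of $r_{j-k-1}u_{k+1}$. Do this for $k=0,\ldots,\ell$, and then apply Fact 3 at $r_iu$. □

To *test* $u$ is to evaluate this list in order, stopping with *failure* at the first point which does not conform. Otherwise the test *passes*. No test produces a record.

The next fact shows that a convex set with much volume outside a ball must protrude in many directions.

FACT 5. *Let $1/2\le b<1$, and let $H\subseteq S$ be compact and convex with $\lambda(H\cap bS)\ge b^n/2$. Suppose that the directions of the points of $H\setminus bS$ lie in a set of normalised surface measure $p$. Then*

$$\lambda(H\cup bS)\le \exp(2np)\,b^n.$$

*Proof of Fact 5.* Put $v(s)=\lambda(H\cap sS)$. By the Brunn–Minkowski inequality, $\ln v$ is concave on $[b,1]$. For $s>b$ we have $v(s)-v(b)\le p(s^n-b^n)$, so the right derivative of $\ln v$ at $b$ is at most $2np/b$. Since $(1-b)/b\le1$, it follows that $v(1)\le\exp(2np)v(b)$. Now use $\lambda(H\cup bS)=b^n+v(1)-v(b)$ and $v(b)\le b^n$. □

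### The algorithm

For each $1\le i\le m$ fix numbers $r_i<\rho_i<b_i<1$ with $b_i^n\le2r_i^n$. Fix also a finite partition of the unit sphere into Borel cells, each with a representative unit vector $u$ such that $\langle v,u\rangle\ge\rho_i/b_i$ for all $v$ in the cell. Testing a cell means testing its representative, with $\rho=\rho_i$.

DEFINITION 4.1. Spot Check Localisation Search (SCLS)

*Initial Step:* Begin with no evaluations.

*Iterative Step (one round):*

(i) *Choose a ball.* If no index above $\ell+1$ is secured, draw the candidate uniformly from $S$ and go to (iv). Otherwise let $j$ be the largest secured index, and put $i=j-\ell-1$ and $B=b_iS$. Fix the test lists for all cells of the $i$th partition.

(ii) *Spot check.* Draw $2n$ independent uniform directions and test their cells. If all pass, draw the candidate uniformly from $B$ and go to (iv).

(iii) *Correct.* Test every cell, and let $p$ be the total measure of those which fail. Put

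$$H=\{z\in S:\langle z,u\rangle\le\rho_i\text{ for every passing representative }u\},$$

and let $L=H\cup B$ and $\gamma=(1-p)^{2n}$. Draw the candidate from the density

$$\frac1{1-\gamma}\left(\frac{\mathbf 1_L}{\lambda(L)}-\gamma\,\frac{\mathbf 1_B}{\lambda(B)}\right). \tag{5}$$

(iv) *Evaluate.* Evaluate the candidate, and then re-evaluate a best point found so far.

Every evaluation, including those in tests, counts as an epoch.

THEOREM 4.1. *SCLS is well defined and faithful on every member of $\mathcal U$. On $t$ it satisfies*

$$E[I_k]\le56\,(nm)^3q^{-\ell-3}\qquad\text{for all }k\ge2.$$

COROLLARY 4.1. *For $\mathcal C=\mathcal U$ or $\mathcal U_q$, and uniformly in $n,m\ge2$,*

$$\ln\beta(t;\mathcal C)=\pi n\sqrt{\frac{\ln2}{8m}}+O\Big(\frac nm+\ln(nm)\Big).$$

*In particular, when $m=n$,*

$$\beta(t;\mathcal C)=\exp\Big(\pi\sqrt{n\ln2/8}+O(\ln n)\Big).$$

*If $m$ is bounded by a polynomial in $n$, then $\beta(t;\mathcal C)$ is polynomially bounded if and only if $m=\Omega(n^2/\ln^2n)$.*

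*Proof of Corollary.* Since $\beta(t;\mathcal U_q)\le\beta(t;\mathcal U)$, Theorems 3.1 and 4.1 place $\ln\beta(t;\mathcal C)$ between $\ell(n/m)\ln2$ and $(\ell+3)(n/m)\ln2$, up to $O(\ln(nm))$. From

$$\frac{\ln2}{m}=-\ln\cos\theta=\frac{\theta^2}{2}+O(\theta^4)$$

we obtain $\ell=\pi\sqrt{m/(8\ln2)}+O(1)$, which gives the formulas. As $\ell\ge2$, both main terms are of order $n/\sqrt m$, which gives the last assertion. □

*Proof of Theorem.* Fix $g\in\mathcal U$ and condition on the earlier rounds. Suppose that step (ii) is reached. The outcome of each test is now determined, whether or not it is carried out. So are $p$, $H$, $L$ and $\gamma$.

By Fact 4, $H$ contains the improving region. It also contains $B_i$, so $\lambda(H\cap B)\ge b_i^n/2$. By the choice of representatives, every point of $H\setminus B$ has its direction in a failing cell. Fact 5 gives

$$\gamma\le\exp(-2np)\le\lambda(B)/\lambda(L).$$

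The spot check passes with probability $\gamma$. If $\gamma=1$, the inequality shows that $L$ and $B$ differ by a null set. If $\gamma<1$, it shows that (5) is a probability density, and mixing steps (ii) and (iii) gives the density $\mathbf 1_L/\lambda(L)$.

Thus in every round the candidate is conditionally uniform on a subset of $S$ containing the improving region $D$. While $D$ is non-empty, only candidates can be records. Each falls in $D$ with conditional probability at least $\lambda(D)>0$, and is then uniform on $D$. So the next record occurs almost surely and has the PAS law. Once $D$ is empty, every round ends with a record at the minimum value. This proves faithfulness.

Now let $g=t$, so that every test passes. Define the *phase* to be the largest secured index, or $\ell+1$ if no larger index is secured. In phase $j$ the candidates are independent and uniform on a ball about the origin. This ball contains $B_{j-\ell-1}$ and has volume at most $2q^{j-\ell-1}$.

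Suppose that $j\le m-2$. A candidate lies in $B_{j+2}$ with probability at least $q^{\ell+3}/2$. It lies in the shell $r_{j+2}<|x|<r_{j+1}$ with probability at least $(1-q)q^{\ell+2}/2$.

By Wendel's theorem [13], $2n$ independent points with a common density symmetric about the origin have the origin interior to their convex hull with probability $1/2$. Taking successive batches, each of the two regions therefore needs at most $4n$ points on average in order to secure $j+1$. The expected number of rounds in phase $j$ is at most

$$8n\left(q^{-\ell-3}+\frac{q^{-\ell-2}}{1-q}\right)=\frac{8nq^{-\ell-3}}{1-q}\le8nm\,q^{-\ell-3},$$

where we used $1-q\ge1-2^{-2/m}\ge1/m$.

If $j\ge m-1$, each candidate lies in $B_m$ with probability at least $q^{\ell+2}/2$. There are at most $m$ phases. So the number $T$ of rounds needed to reach the minimum satisfies $E[T]\le8nm^2q^{-\ell-3}$.

A round on $t$ uses at most $2n(n+1)(\ell+2)+2\le7n^2m$ evaluations. Round $T$ and all later rounds end with a record. Hence $I_k\le7n^2mT$ for every $k$, and the bound follows. □

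## 5. The Simplicial Witch's Hat

The experiments in [2, Section 5] apply Simplicial PLS, which derives from [14], to a simplicial cone over a simplex. We take the domain to be a level set of the cone, and use the coordinates

$$S=\Big\{x\in\mathbf R^{n+1}:x_i\ge0,\ \sum_ix_i=n+1\Big\},\qquad w(x)=1-\min_ix_i.$$

Let $\mathcal L$ be the class of *simplicially Lipschitz* functions, those satisfying

$$g(x)-g(z)\le\max_i(z_i-x_i)\qquad(x,z\in S).$$

It contains $w$, the constants and the functions $c-x_i$, and it is closed under finite maxima and minima.

When the best value is $\alpha$, Simplicial PLS removes the simplex $\{z:\max_i(z_i-x_i)<g(x)-\alpha\}$ about each evaluated point $x$. It samples uniformly from what remains. For $g\in\mathcal L$ no improving point is removed, so the algorithm is faithful [2, Theorem 3.1]. Here a hidden well of the classical kind suffices for a lower bound.

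THEOREM 5.1. *Let $n\ge2$ and $k=\lfloor(n+1)/3\rfloor$. Then*

$$\beta(w;\mathcal L)\ge\frac{1.8^k}{4(4n+1)}.$$

*Moreover, every algorithm faithful on all of $\mathcal L$, Simplicial PLS included, needs at least $1.8^k/2$ expected evaluations to find a value of $w$ at most $0.1$.*

*Proof.* Let $J$ be a uniformly random set of $k$ coordinates, and put

$$g(x)=\min\Big\{\max\{w(x),0.1\},\ 0.1+\max_{i\in J}(2.7-x_i)\Big\}.$$

Then $g\in\mathcal L$. The set $A=\{g<0.1\}$ consists of the points with $x_i>2.7$ for all $i\in J$, so

$$\lambda(A)=\Big(1-\frac{2.7k}{n+1}\Big)^n\ge10^{-n}=\lambda\{w\le0.1\}.$$

Up to a null set, $G=\{g\le0.1\}$ is $A\cup\{w\le0.1\}$. Thus $\lambda(A)\ge\lambda(G)/2$ and $\lambda(G)\ge2^{-4n}$.

Since $w\le1$, every point of $A\cup\Delta$ has $x_i>1.8$ for all $i\in J$. A fixed $x\in S$ has at most $(n+1)/1.8$ coordinates this large, so $P[x\in A\cup\Delta]\le1.8^{-k}$. Theorem 2.1, with $a=1/2$ and $K=4n+1$, gives the first assertion.

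For the second, a faithful run on $g$ enters $G$ at a point of $A$ with probability at least $1/2$. On this event the run on $w$ with the same seed visits $A\cup\Delta$ no later than it reaches $\{w\le0.1\}$. Averaging over $J$, as in Theorem 2.1, completes the proof. □

Some limits of these results should be noted. Theorems 3.1 and 3.2 exploit rare events, so they do not constrain algorithms which only approximate the PAS law in total variation. They also use plateaus, and leave open whether polynomial $\beta$ is attainable on all convex objectives. Finally, SCLS is designed around $t$, and we have bounded its cost only on $t$. Its role is to show that the exponent in Theorem 3.1 is the true one.

## References

1. F. Bachoc, T. Cesari and S. Gerchinovitz (2021), Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, arXiv:2102.01977.
2. W.P. Baritompa, Zhang Baoping, R.H. Mladineo, G.R. Wood and Z.B. Zabinsky (1995), Towards Pure Adaptive Search, *J. Global Optimization* **7**, 93–110.
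3. A.Z. Broder, M. Charikar, A.M. Frieze and M. Mitzenmacher (2000), Min-wise independent permutations, *J. Computer and System Sciences* **60**, 630–659.
4. D.W. Bulger and G.R. Wood (1998), Hesitant adaptive search for global optimisation, *Mathematical Programming* **81**, 89–102.
5. L. Devroye (1986), *Non-Uniform Random Variate Generation*, Springer: New York.
6. A. Göbel, J. Liu, P. Manurangsi and M. Pappik (2024), Perfect sampling from rapid mixing, arXiv preprint.
7. P. Kerger (2026), Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, arXiv:2607.13335.
8. Y. Kook and M.S. Zhang (2024), Rényi-infinity constrained sampling with $d^3$ membership queries, arXiv:2407.12967.
9. C. Malherbe and N. Vayatis (2017), Global optimization of Lipschitz functions, arXiv:1703.02628.
10. A.S. Nemirovsky and D.B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley: New York.
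11. D.J. Reaume, H.E. Romeijn and R.L. Smith (2001), Implementing pure adaptive search for global optimization using Markov chain sampling, *J. Global Optimization* **20**, 33–47.
12. G. Serré, P. Beja-Battais, S. Chirrane, A. Kalogeratos and N. Vayatis (2024), LIPO+: frugal global optimization for Lipschitz functions, arXiv:2406.19723.
13. J.G. Wendel (1962), A problem in geometric probability, *Mathematica Scandinavica* **11**, 109–111.
14. G.R. Wood (1992), The bisection method in higher dimensions, *Mathematical Programming* **55**, 319–337.
15. H. Zhang, C. Zhang, Z. Qi and Z. Lin (2026), Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization, arXiv:2607.16558.
16. Z.B. Zabinsky and R.L. Smith (1992), Pure Adaptive Search in global optimization, *Mathematical Programming* **53**, 323–338.
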